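# Six Random Bits Halve the Cost: The Randomness Needed for Accelerated Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the cost of minimizing an average of $n$ convex $\beta$-smooth functions depends on the amount of randomness available. Let $\kappa=\beta D^2/\epsilon$, where $D$ bounds the distance to a solution and $\epsilon$ is the accuracy. Deterministic methods need $\Omega(n\sqrt\kappa)$ gradient evaluations. Accelerated variance reduced (VR) methods need about $n+\sqrt{n\kappa}$, but draw a random index at every step. We determine the rate at which random bits can be exchanged for gradients.

With $r\le\log_2 n$ bits, we give a method that cycles through one fixed order and uses $\mathcal O(n\log(r+1)+n\sqrt{r\kappa}\,2^{-r/6})$ gradient evaluations. We prove that the exponent $1/6$ is optimal among all methods whose index sequence is determined by an $r$-bit seed, however they choose their query points. In particular, such methods need about $3\log_2 n$ bits to reach the optimal rate. We also show that $\mathcal O(\log n\log\log n)$ bits suffice for $\mathcal O(n\log\log n+\sqrt{n\kappa\log^3 n})$ gradient evaluations. None of these bit counts depends on the accuracy, the smoothness or the dimension.

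## 1 Introduction

**Table 1.** Gradient evaluations and random bits for general convex finite sums, with $\kappa=\beta D^2/\epsilon\ge1$.

| Algorithm | Gradient evaluations | Random bits |
|---|---|---|
| FISTA [5] | $\mathcal O(n\sqrt\kappa)$ | $0$ |
| VRADA [21], AdaVRAE [16] | $\mathcal O(n\log\log n+\sqrt{n\kappa})$ | $\Theta(\log n)$ per iteration |
| Algorithm 2 **(this paper)** | $\mathcal O(n\log(r+1)+n\sqrt{r\kappa}\,2^{-r/6})$ | $r\le\log_2 n$ in total |
| Algorithm 3 **(this paper)** | $\mathcal O(n\log\log n+\sqrt{n\kappa\log^3 n})$ | $\mathcal O(\log n\log\log n)$ in total |
| Lower bound [23] | $\Omega(n\sqrt\kappa)$ | $0$ |
| Lower bound [23] | $\Omega(n+\sqrt{n\kappa})$ | unlimited |
| Lower bound, oblivious indices **(this paper)** | $\Omega(n\sqrt\kappa\,2^{-r/6})-n$ | $r$ |

We consider the problem

$$\min_{x\in\mathcal X}\Big\{F(x)=\frac1n\sum_{i=1}^n f_i(x)+h(x)\Big\},\tag{1}$$

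with convex $\beta$-smooth components $f_i$, a convex regularizer $h$ and a closed convex set $\mathcal X\subseteq\mathbb R^d$.

Accelerated VR methods solve (1) up to $\sqrt n$ times faster than accelerated gradient descent. Liu, Nguyen, Ene and Nguyen [16] showed that this speedup does not require knowing $\beta$. It does require randomness: by a theorem of Woodworth and Srebro [23], no deterministic method improves on accelerated gradient descent.

The analyses and the implementations use randomness differently. The proofs in [16] assume an independent index at every step, while the experiments there run through random permutations. In addition, implementations usually generate all their indices from one short seed. This raises a quantitative question: what speedup can a method with an $r$-bit seed guarantee?

Running all $2^r$ seeds gives a deterministic method, so the speedup is $\mathcal O(2^r)$. In the other direction, the usual martingale analyses consume more randomness as $\epsilon$ decreases. They give no speedup from a seed of fixed length.

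**Our contributions:** We show that the answer is $2^{r/6}$, up to a factor $\mathcal O(\sqrt r)$, for every $r\le\log_2 n$.

- Theorem 2.1 attains this speedup with a single cyclic order.
- Theorem 2.2 gives the matching lower bound for every method with at most $2^r$ possible index sequences. The method may use adaptive step sizes, leave the span of the gradients, and use unlimited randomness for its query points.
- Theorem 2.3 attains the full $\sqrt n$ speedup, up to a factor $\log^{3/2}n$, from $\mathcal O(\log\log n)$ random indices for the entire run. By Theorem 2.2, the randomness of two indices is not enough.

The algorithms rest on an accelerated incremental method whose analysis is deterministic and holds for every order. Randomness enters only through one norm of one vector, and that vector does not depend on the iterates of the epoch.

### 1.1 Related work

**Variance reduction and lower bounds:** SVRG [12] and SAGA [8] were followed by the accelerated methods Katyusha [1], VARAG [13] and VRADA [21], and by the adaptive methods of [16]. Our doubly exponential parameter sequences are modeled on those of [16, 21]. Our lower bound borrows three devices from [23]: placing the links of a chain in unqueried components, flattening the links near zero, and rotating the instance at random. The new ingredient is a linear term that couples many chains. Lower bounds for other classes of oblivious methods appear in [3].

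**Shuffling and reuse of randomness:** Sampling without replacement is studied in [15, 17, 20], among many other works. The closest work in spirit is by Jin, Karmarkar, Sidford and Wang [11]. They reuse one sample across the subproblems of an accelerated proximal method, by solving each subproblem accurately and adding fresh noise to its solution. This saves distinct samples, but the noise uses new random bits in every outer iteration. We know of no published tight trade-off between random bits and gradient evaluations for (1).

**Techniques from other settings:** Triangular parts of positive definite matrices govern cyclic coordinate methods [19, 22], and accelerated cyclic methods are given in [14]. The dyadic decomposition of partial sums goes back to Rademacher and Menshov, and underlies the binary mechanism in differential privacy [9]. Our orders are multiplicative hash functions in the sense of [6]. The second phase of Algorithm 3 is a form of recursive regularization [2, 7, 10].

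### 1.2 Notation and problem setup

All unmarked norms are Euclidean. We assume $n\ge2$ and write $f=\frac1n\sum_i f_i$. Each $f_i$ is convex and $\beta$-smooth on $\mathbb R^d$. We set $h=+\infty$ outside $\mathcal X$, and assume that $h$ is proper, closed and convex, with a computable proximal map. We are given $u^{(0)}\in\mathcal X$ and $D\ge\|u^{(0)}-x^*\|$, where $x^*$ minimizes $F$.

A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. Our algorithms use only the gradient. The *schedule* of a run is its sequence of queried indices. A method has *oblivious indices* if its schedule is determined by its seed. This includes SVRG, SAGA, Katyusha, AdaVRAE and their shuffled variants.

We use two standard facts. First, if $\varphi$ is convex and $L$-smooth, then [18, Theorem 2.1.5]

$$\varphi(x)\ge\varphi(p)+\langle\nabla\varphi(p),x-p\rangle+\frac1{2L}\|\nabla\varphi(x)-\nabla\varphi(p)\|^2.\tag{2}$$

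Second, let $\psi$ be proper, closed and convex, and let $p$ minimize $f+\psi$. The deterministic method $\mathrm{FISTA}(\psi,z,N)$ starts at $z$, computes $N$ gradients of $f$, and returns $u$ with [4, Theorem 10.34; 5]

$$(f+\psi)(u)-(f+\psi)(p)\le 2\beta\|z-p\|^2/N^2.\tag{3}$$

## 2 Algorithms and complexity guarantees

**Batches and orders:** Let $m=2^\ell\le n$ with $\ell\ge1$, and put $\Lambda=\ell+1$ and $L=2\beta$. Split $[n]$ into $m$ batches of size at most $2n/m$. For each batch $b$, let $\varphi_b=\frac mn\sum_{i\in b}f_i$. Then $\varphi_b$ is convex and $L$-smooth, and $f=\frac1m\sum_b\varphi_b$.

Label the batches by $\{0,\dots,m-1\}$. Identify this set with the field $\mathbb F_{2^\ell}$ by reading binary digits as coordinates in a basis. A *random order* $\pi$ is obtained as follows. Draw $a\in\mathbb F_{2^\ell}$ uniformly, replace it by $1$ if it is $0$, and put batch $a\cdot t$ in position $t$. This uses exactly $\ell$ bits.

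**The dyadic matrix:** A dyadic interval is a set $\{j2^k,\dots,(j+1)2^k-1\}$ of positions, with $0\le k\le\ell$. Define the $m\times m$ matrices

$$K=\sum_{I\text{ dyadic}}\mathbf 1_I\mathbf 1_I^\top,\qquad C=\mathrm{Id}-\frac1m\mathbf 1\mathbf 1^\top .$$

They act on arrays $X=(x_0,\dots,x_{m-1})$ of vectors in $\mathbb R^d$. We write $\|X\|_K^2=\langle X,KX\rangle$, and similarly for $K^{-1}$. A *table* $\Xi=(\xi_b)$ stores one vector per batch.

---

**Algorithm 1** $\mathrm{Epoch}(\pi,\psi,z,\Xi,\theta,\lambda)$

**Input:** order $\pi$, regularizer $\psi$, point $z$, table $\Xi$, $\theta\in(0,1]$, $\lambda>0$.

**Parameters:** $\eta=\frac{\theta}{32\Lambda^3L}$, $\ \rho=16\Lambda^2\eta$, $\ \tau=\frac{\Lambda\eta}2$, $\ P=\Big\lceil16\sqrt{\frac{\Lambda^3L}{m\theta\lambda}}\Big\rceil$.

1. Index batches and table entries by their positions in $\pi$. Set $X^0=Z^0=(z,\dots,z)$.
2. **For** $k=1$ to $P$:
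   - $Y=\frac{k-1}{k+1}X^{k-1}+\frac2{k+1}Z^{k-1}$ and $G=\rho^{-1}K^{-1}CY-C\Xi$.
   - **For** $t=0$ to $m-1$:
     - $w_t=y_t-\eta\sum_{t'<t}K_{tt'}v_{t'}$,
     - $x_t=\mathrm{prox}_{\tau\psi}\big(w_t-\tau\nabla\varphi_t(w_t)-\tau g_t\big)$,
     - $v_t=(w_t-x_t)/\tau$.
   - $X^k=(x_t)_t$ and $Z^k=Z^{k-1}-\frac{\eta k}4KV$.
3. **Return** the point $z^+=\frac1m\sum_t x^P_t$ and the table $\Xi^+=(\nabla\varphi_t(x^P_t))_t$.

---

Both outer algorithms use the sequence $c_j=2^{2^j+2j}$, which satisfies $c_0=2$ and $c_{j-1}^2/c_j=4^{j-2}$.

---

**Algorithm 2** One order

**Parameters:** $\ell=r$, $\ \mu=\epsilon/D^2$, $\ \alpha=\max\{1,m^{1/3}/\Lambda\}$, $\ N=\lceil\sqrt{\kappa/\alpha}\,\rceil$, $\ S=\min\{j:c_j\ge8\alpha\}$.

1. Set $\psi=h+\frac\mu2\|\cdot-u^{(0)}\|^2$, $\ u=\mathrm{FISTA}(\psi,u^{(0)},N)$, $\ \Xi=(\nabla\varphi_b(u))_b$ and $z=u^{(0)}$.
2. Draw one random order $\pi$.
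3. **For** $j=S$ down to $1$: replace $z$ by the point returned by $\mathrm{Epoch}\big(\pi,\psi,z,\Xi,\frac{c_{j-1}}{64\alpha^2},\frac{\mu c_{j-1}}{2c_j}\big)$. Keep $\Xi$ unchanged.
4. **Return** $\hat x=\mathrm{FISTA}(\psi,z,N)$.

---

**Theorem 2.1 (Convergence with one order).** *Let $1\le r\le\log_2 n$ be an integer. Algorithm 2 uses $r$ random bits and returns $\hat x$ with $\mathbb E[F(\hat x)-F(x^*)]\le\epsilon$. Its number of gradient evaluations is*

$$\mathcal O\big(n\log(r+1)+n\sqrt{r\kappa}\,2^{-r/6}\big).$$

The full gradients can also be summed in the order $\pi$, so the whole schedule repeats one permutation. The next theorem shows that no other family of $2^r$ schedules gives a better exponent.

**Theorem 2.2 (Lower bound).** *Let $M,T\ge1$ be integers and let $d\ge d_0(M,T)$, where $d_0$ is a fixed polynomial. Let $h=0$ on the ball $\mathcal X$ of radius $D$ around $u^{(0)}=0$. Consider any randomized algorithm that makes $T$ queries and outputs $\hat x\in\mathcal X$, and whose schedule always belongs to a fixed list of $M$ sequences. Then there are convex $\beta$-smooth functions $f_1,\dots,f_n$ for which*

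$$\mathbb E[F(\hat x)-F(x^*)]\ \ge\ \frac{\beta D^2}{51200\,M^{1/3}\,(1+3T/n)^2}.$$

*In particular, with oblivious indices and an $r$-bit seed, accuracy $\epsilon$ requires $T\ge\frac n3\big(\frac{\sqrt\kappa}{227}\,2^{-r/6}-1\big)$.*

Letting $\kappa\to\infty$, a bound of the form $(n+\sqrt{n\kappa})\,\mathrm{polylog}(n)$ requires $r\ge3\log_2 n-\mathcal O(\log\log n)$. Algorithm 3 comes within a factor $\mathcal O(\log\log n)$ of this. Its first phase improves the table, and its second phase improves the point.

---

**Algorithm 3** Few orders

**Parameters:** $\ell=\lfloor\log_2 n\rfloor$, $\ S=\lceil\log_2\Lambda\rceil$, $\ J=\lceil\log_{5/4}\Lambda\rceil$, $\ \mu_j=\frac{\epsilon}{4D^2}2^{(5/4)^j-1}$, $\ \theta_j=\frac{\mu_j}{6\mu_{j+1}}$, $\ N=\lceil\sqrt{\beta/(m\mu_0)}\,\rceil$.

1. Set $\psi_0=h+\frac{\mu_0}2\|\cdot-u^{(0)}\|^2$, $\ u=\mathrm{FISTA}(\psi_0,u^{(0)},N)$ and $\Xi=(\nabla\varphi_b(u))_b$.
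2. **For** $j=S$ down to $1$: draw a new random order $\pi$, and replace $\Xi$ by the table returned by $\mathrm{Epoch}\big(\pi,\psi_0,u^{(0)},\Xi,\frac{c_{j-1}}{2c_j},\frac{\mu_0c_{j-1}}2\big)$.
3. Set $z_0=u^{(0)}$ and $\Xi_0=\Xi$. **For** $j=0$ to $J-1$: draw a new random order $\pi$, and set
   - $(z_{j+1},\Xi_{j+1})=\mathrm{Epoch}(\pi,\psi_j,z_j,\Xi_j,\theta_j,\theta_j\mu_j)$,
   - $\psi_{j+1}=\psi_j+\frac{\mu_{j+1}-\mu_j}2\|\cdot-z_{j+1}\|^2$.
4. **Return** $\hat x=\mathrm{FISTA}(\psi_J,z_J,N)$.

---

**Theorem 2.3 (Convergence with few orders).** *For $n\ge4$, Algorithm 3 draws $\mathcal O(\log\log n)$ random orders, each from $\lfloor\log_2 n\rfloor$ bits. It returns $\hat x$ with $\mathbb E[F(\hat x)-F(x^*)]\le\epsilon$, and its number of gradient evaluations is*

$$\mathcal O\Big(n\log\log n+\sqrt{n\kappa\log^3 n}\Big).$$

**Unknown smoothness:** Both algorithms need only an upper bound on $\beta$, and their number of orders does not depend on it. We can therefore run either one with guesses $\beta_0,4\beta_0,16\beta_0,\dots$, reuse the same orders in every run, and report the last completed run. Take $\beta_0$ to be the value that balances the two terms of the complexity bound. The cost bounds then grow geometrically, and every run with a guess of at least $\beta$ is $\epsilon$-accurate in expectation. This loses a constant factor and uses no more bits. Unlike AdaVRAE, it takes $\epsilon$ as input.

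**Cost of a pass:** The matrix $K$ is diagonal in the Haar basis, and $w_t$ can be computed from $\Lambda$ running sums. Beyond evaluating and summing gradients, a pass takes $\mathcal O(md\log m)$ arithmetic operations and $m$ proximal steps. The memory is $\mathcal O(md)$.

**What remains open:** The bounds do not match for $r>\log_2 n$. The exponent $1/6$ is also not proved for methods that choose their indices freely from the oracle's answers. For those methods we have only the $\Omega(n\sqrt\kappa\,2^{-r})$ bound obtained by averaging the outputs of all seeds and applying [23, Theorem 3]. This paper is theoretical and reports no experiments.

### 2.1 Analysis outline

An epoch gives each batch its own copy of the variable and minimizes

$$\Phi(X)=\sum_t\big[\varphi_t(x_t)+\psi(x_t)\big]+Q(X),\qquad Q(X)=-\langle C\Xi,X\rangle+\frac1{2\rho}\|CX\|_{K^{-1}}^2.\tag{4}$$

A sequential pass is a proximal gradient step preconditioned by the lower triangle of $K$. This triangle is not symmetric, but it is bounded by $\mathcal O(\log m)$ in the geometry of $K$. That is enough to accelerate the passes for every order.

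Let $p$ minimize $f+\psi$, and let $\Xi^p=(\nabla\varphi_b(p))_b$. We measure a table by

$$\mathcal E(\Xi,p)=\frac{\|\Xi-\Xi^p\|^2}{mL},\qquad \mathcal R_\pi(\Xi,p)=\frac{\|C(\Xi-\Xi^p)\|_K^2}{2\Lambda mL},$$

where the entries in the second expression are arranged by $\pi$. If $\psi$ is $\mu$-strongly convex, an epoch guarantees

$$\mathcal E(\Xi^+,p)+\mu\|z^+-p\|^2\ \le\ \lambda\|z-p\|^2+\theta\,\mathcal R_\pi(\Xi,p).\tag{5}$$

The only probabilistic fact we need is $\mathbb E_\pi\mathcal R_\pi(\Xi,p)\le\mathcal E(\Xi,p)$.

To see the exponent, ignore logarithms and aim for a speedup of $\sqrt\alpha$. The first call to FISTA leaves a table error of about $\alpha\epsilon$. The last call needs $\|z-p\|^2\lesssim D^2/\alpha$. By (5), we should take $\theta\approx\alpha^{-2}$, which costs $\alpha\sqrt{\kappa/m}$ passes. This fits the budget of $\sqrt{\kappa/\alpha}$ passes when $m\approx\alpha^3$.

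For the lower bound, we build one chain per schedule, arranged so that this schedule cannot traverse it. A linear term pushes on all the chains and on one extra coordinate. A run cannot separate the extra coordinate from the far end of its own chain. It must either leave that coordinate too small or stretch its chain too far, and these losses balance at $M^{-1/3}$.

## References

[1] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.

[2] Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. NeurIPS, 2018.

[3] Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sum optimization. arXiv:1706.01686, 2017.

[4] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[5] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.

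[6] J. L. Carter and M. N. Wegman. Universal classes of hash functions. *J. Comput. Syst. Sci.*, 1979.

[7] D. Davis, D. Drusvyatskiy, L. Xiao and J. Zhang. From low probability to high confidence in stochastic convex optimization. *JMLR*, 2021.

[8] A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.

[9] C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. STOC, 2010.

[10] V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. STOC, 2020.

[11] Y. Jin, I. Karmarkar, A. Sidford and J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

[12] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[13] G. Lan, Z. Li and Y. Zhou. A unified variance-reduced accelerated gradient method for convex optimization. NeurIPS, 2019.

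[14] C. Y. Lin, C. Song and J. Diakonikolas. Accelerated cyclic coordinate dual averaging with extrapolation for composite convex optimization. arXiv:2303.16279, 2023.

[15] Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.

[16] Z. Liu, T. D. Nguyen, A. Ene and H. L. Nguyen. Adaptive accelerated (extra-)gradient methods with variance reduction. arXiv:2201.12302, 2022.

[17] K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. NeurIPS, 2020.

[18] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[19] P. Oswald and W. Zhou. Random reordering in SOR-type methods. *Numer. Math.*, 2017.

[20] O. Shamir. Without-replacement sampling for stochastic gradient methods. NeurIPS, 2016.

[21] C. Song, Y. Jiang and Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. NeurIPS, 2020.

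[22] R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 2021.

[23] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## A Analysis of Algorithm 1

This section proves (5) and bounds its last term. Let $W$ be the lower triangular matrix with $W_{tt'}=K_{tt'}$ for $t'<t$ and $W_{tt}=K_{tt}/2=\Lambda/2$. We begin with the properties of $K$ and $W$ that we need.

**Lemma A.1.** *We have $K\mathbf 1=(2m-1)\mathbf 1$, and $K$ commutes with $C$. For every array $V$,*

$$\|V\|\le\|V\|_K,\qquad\langle V,WV\rangle=\tfrac12\|V\|_K^2,\qquad\|WV\|_{K^{-1}}\le2\Lambda\|V\|_K.$$

*Proof.* Each position lies in one dyadic interval of each length $1,2,\dots,m$. This gives $K\mathbf 1=(2m-1)\mathbf 1$, and since $K$ is symmetric, it commutes with $C$.

Write $V(I)=\sum_{t\in I}v_t$. Then $\|V\|_K^2=\sum_I\|V(I)\|^2$, and the singletons alone contribute $\|V\|^2$. The identity for $\langle V,WV\rangle$ follows from $W+W^\top=K$.

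For the last bound, write $W=\sum_{k=0}^\ell W^{(k)}$. Here $W^{(k)}$ has diagonal $1/2$, and has entry $1$ at $(t,t')$ when $t'<t$ lie in the same dyadic interval of length $2^k$. Let $I^-$ and $I^+$ be the left and right halves of $I$. Grouping pairs $t'<t$ by the smallest dyadic interval that contains them gives

$$\langle U,W^{(k)}V\rangle=\frac12\langle U,V\rangle+\sum_{2\le|I|\le2^k}\langle U(I^+),V(I^-)\rangle\le\frac32\|U\|_K\|V\|_K,$$

by Cauchy–Schwarz. Sum over $k$ and take the supremum over $\|U\|_K\le1$. ∎

### A.1 Progress in one pass

The next lemma gives a pass the same kind of descent inequality as a full proximal gradient step.

**Lemma A.2.** *Suppose a pass starts from $Y$ and produces $X$ and $V$. Then, for every array $U$,*

$$\Phi(U)\ge\Phi(X)+\langle V,U-Y\rangle+\frac\eta4\|V\|_K^2.$$

*Proof.* Since $x_t=w_t-\tau v_t$ and $\tau=\eta W_{tt}$, we have $X=Y-\eta WV$.

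The optimality condition of the proximal step is $v_t-\nabla\varphi_t(w_t)-g_t\in\partial\psi(x_t)$. Hence

$$\psi(u_t)\ge\psi(x_t)+\langle v_t-\nabla\varphi_t(w_t)-g_t,\,u_t-x_t\rangle.$$

Convexity and smoothness of $\varphi_t$, both applied at $w_t$, give

$$\varphi_t(u_t)\ge\varphi_t(x_t)+\langle\nabla\varphi_t(w_t),u_t-x_t\rangle-\frac{L\tau^2}2\|v_t\|^2.$$

The function $Q$ is a convex quadratic with $\nabla Q(Y)=G$. The orthogonal projection $C$ commutes with $K$, so it does not increase $\|\cdot\|_{K^{-1}}$. Therefore

$$Q(U)\ge Q(X)+\langle G,U-X\rangle-\frac1{2\rho}\|X-Y\|_{K^{-1}}^2.$$

Adding these inequalities over all $t$, we obtain

$$\begin{aligned}\Phi(U)-\Phi(X)-\langle V,U-Y\rangle&\ge\eta\langle V,WV\rangle-\frac{L\tau^2}2\|V\|^2-\frac{\eta^2}{2\rho}\|WV\|_{K^{-1}}^2\\&\overset{(a)}{\ge}\Big(\frac\eta2-\frac{L\Lambda^2\eta^2}8-\frac{2\Lambda^2\eta^2}\rho\Big)\|V\|_K^2\ \overset{(b)}{\ge}\ \frac\eta4\|V\|_K^2,\end{aligned}$$

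where (a) is Lemma A.1, and (b) uses $L\Lambda^2\eta\le1$ and $\rho=16\Lambda^2\eta$. ∎

### A.2 Progress in one epoch

Nesterov's potential argument now applies in the norm $\|\cdot\|_{K^{-1}}$.

**Lemma A.3.** *For $p\in\operatorname{dom}\psi$ and $U=(p,\dots,p)$, we have $\Phi(X^P)-\Phi(U)\le4\|z-p\|^2/(\eta P^2)$.*

*Proof.* Let $a_k=\eta k/4$ and $A_k=\sum_{j\le k}a_j=\eta k(k+1)/8$. In pass $k$ we have $A_kY=A_{k-1}X^{k-1}+a_kZ^{k-1}$.

Apply Lemma A.2 at $X^{k-1}$ with weight $A_{k-1}$ and at $U$ with weight $a_k$. The first application is omitted when $k=1$. This gives

$$A_{k-1}\Phi(X^{k-1})+a_k\Phi(U)\ge A_k\Phi(X^k)+a_k\langle V,U-Z^{k-1}\rangle+\frac{\eta A_k}4\|V\|_K^2.$$

The update of $Z$ gives

$$\frac12\|Z^k-U\|_{K^{-1}}^2=\frac12\|Z^{k-1}-U\|_{K^{-1}}^2+a_k\langle V,U-Z^{k-1}\rangle+\frac{a_k^2}2\|V\|_K^2.$$

Since $a_k^2/2\le\eta A_k/4$, the quantity $A_k(\Phi(X^k)-\Phi(U))+\frac12\|Z^k-U\|_{K^{-1}}^2$ does not increase. Its initial value is $\frac m{2(2m-1)}\|z-p\|^2\le\frac12\|z-p\|^2$. Divide by $A_P\ge\eta P^2/8$. ∎

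We convert this into a statement about the original problem.

**Lemma A.4.** *Let $\psi$ be $\mu$-strongly convex and let $p$ minimize $f+\psi$. Then (5) holds for every order $\pi$. The epoch uses $n(P+1)$ gradient evaluations.*

*Proof.* Write $X=X^P$ and $U=(p,\dots,p)$. Since $-\nabla f(p)\in\partial\psi(p)$,

$$\psi(x_t)-\psi(p)\ge-\langle\nabla f(p),x_t-p\rangle+\frac\mu2\|x_t-p\|^2.$$

Add (2) for $\varphi_t$ and sum over $t$. The linear terms sum to $\langle C\Xi^p,X-U\rangle=\langle C\Xi^p,X\rangle$. Also $Q(U)=0$ and $\sum_t\|x_t-p\|^2\ge m\|z^+-p\|^2$. Thus

$$\Phi(X)-\Phi(U)\ge\frac m2\Big(\mathcal E(\Xi^+,p)+\mu\|z^+-p\|^2\Big)+\langle C(\Xi^p-\Xi),CX\rangle+\frac1{2\rho}\|CX\|_{K^{-1}}^2.$$

By Young's inequality, the last two terms sum to at least $-\frac\rho2\|C(\Xi-\Xi^p)\|_K^2$. Lemma A.3 now gives

$$\mathcal E(\Xi^+,p)+\mu\|z^+-p\|^2\le\frac8{\eta mP^2}\|z-p\|^2+2\rho\Lambda L\,\mathcal R_\pi(\Xi,p).$$

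The parameters satisfy $8/(\eta mP^2)\le\lambda$ and $2\rho\Lambda L=\theta$. Each pass costs $n$ gradients, and so does the final table. ∎

### A.3 The residual term

The following lemma is the only place where the distribution of the order is used.

**Lemma A.5.** *If $\Xi$ and $p$ are fixed and $\pi$ is a random order, then $\mathbb E\,\mathcal R_\pi(\Xi,p)\le\mathcal E(\Xi,p)$.*

*Proof.* Let $\Delta=C(\Xi-\Xi^p)$, so that $\sum_b\Delta_b=0$. Two positions lie in the same dyadic interval of length $2^k$ exactly when their field sum lies in $E_k=\{0,\dots,2^k-1\}$. Batch $b$ has position $a^{-1}b$, so

$$\|\Delta\|_K^2=\sum_{k=0}^\ell\sum_{b,b'}\langle\Delta_b,\Delta_{b'}\rangle\,\mathbf 1\{a^{-1}(b+b')\in E_k\}.$$

Suppose first that $a$ is uniform on the nonzero elements. For $b\ne b'$, the indicator has mean $(2^k-1)/(m-1)$. Moreover $\sum_{b\ne b'}\langle\Delta_b,\Delta_{b'}\rangle=-\|\Delta\|^2\le0$. The expectation is therefore at most $\Lambda\|\Delta\|^2$.

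Our rule gives each nonzero $a$ probability at most $2/(m-1)$. Since $\|\Delta\|_K^2\ge0$, this at most doubles the bound. Finally, $\|\Delta\|\le\|\Xi-\Xi^p\|$. ∎

We also need to bound the error of a table computed at a single point.

**Lemma A.6.** *If $p$ minimizes $H=f+\psi$, then $\mathcal E(\Xi^u,p)\le2(H(u)-H(p))$ for every $u$.*

*Proof.* Averaging (2) over the batches gives $\mathcal E(\Xi^u,p)\le2\big(f(u)-f(p)-\langle\nabla f(p),u-p\rangle\big)$. Optimality of $p$ gives $-\langle\nabla f(p),u-p\rangle\le\psi(u)-\psi(p)$. ∎

## B Analysis of Algorithm 2

Let $H=f+\psi$, with minimizer $p$. Comparing $H(p)\le H(x^*)$ with $F(p)\ge F(x^*)$ gives

$$\|p-u^{(0)}\|\le D,\qquad H(p)\le F(x^*)+\mu D^2/2.\tag{6}$$

### B.1 Distance to the regularized solution

**Lemma B.1.** *After Step 3, $\mathbb E\|z-p\|^2\le D^2/(4\alpha)$.*

*Proof.* The choice of $N$ gives $\beta D^2/N^2\le\alpha\epsilon$. By (3), (6) and Lemma A.6, $\mathcal E(\Xi,p)\le4\alpha\epsilon=4\alpha\mu D^2$. Both $\Xi$ and $p$ are deterministic, so Lemma A.5 gives the same bound for $\mathbb E\,\mathcal R_\pi(\Xi,p)$.

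For $j\le S$ we have $c_{j-1}<8\alpha$, so every epoch has $\theta\le1$. We claim that

$$\mathbb E\|z-p\|^2\le\frac{c_jD^2}{8\alpha}\quad\text{when $j$ epochs remain.}$$

For $j=S$ this follows from (6) and $c_S\ge8\alpha$. Inequality (5) holds for every order and every starting point, so it applies even though $z$ depends on $\pi$. Taking expectations,

$$\mu\,\mathbb E\|z^+-p\|^2\le\frac{\mu c_{j-1}}{2c_j}\cdot\frac{c_jD^2}{8\alpha}+\frac{c_{j-1}}{64\alpha^2}\cdot4\alpha\mu D^2=\frac{\mu c_{j-1}D^2}{8\alpha}.$$

This proves the claim by induction, and the lemma is the case $j=0$. ∎

### B.2 Combining the bounds

*Proof of Theorem 2.1.* Since $F\le H$, inequalities (3) and (6) and Lemma B.1 give

$$\mathbb E[F(\hat x)-F(x^*)]\le\frac\epsilon2+\frac{2\beta}{N^2}\cdot\frac{D^2}{4\alpha}\le\epsilon.$$

In epoch $j$ we have $\theta\lambda=\mu4^{j-2}/(128\alpha^2)$, so $P\le1+2^{10-j}\alpha\sqrt{\Lambda^3\kappa/m}$. The total number of passes is at most

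$$2N+1+2S+1024\,\alpha\sqrt{\Lambda^3\kappa/m}.$$

The ratio $\Lambda/m^{1/3}$ is bounded, so $\alpha=\Theta(m^{1/3}/\Lambda)$. Also $S=\mathcal O(\log\Lambda)$. The total is therefore $\mathcal O(\log\Lambda+\sqrt{\Lambda\kappa}\,m^{-1/6})$. Substitute $m=2^r$ and $\Lambda=r+1$, and multiply by $n$. ∎

## C Analysis of Algorithm 3

Let $H_j=f+\psi_j$, with minimizer $p_j$, and put $\delta=\mu_0D^2=\epsilon/4$. The function $\psi_j$ is $\mu_j$-strongly convex, and (6) holds for $H_0$, $p_0$ and $\mu_0$. Each order is independent of everything computed before it, so Lemma A.5 applies conditionally in every epoch. Define

$$\Gamma_j=\mathbb E\big[\mathcal E(\Xi_j,p_j)+\mu_j\|z_j-p_j\|^2\big].$$

### C.1 Progress in the two phases

**Lemma C.1.** *We have $\Gamma_0\le3\delta$.*

*Proof.* After Step 1, inequality (3) and Lemma A.6 give $\mathcal E(\Xi,p_0)\le4m\delta$. This is at most $c_S\delta$, because $c_S\ge2^{\Lambda+2}$.

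Suppose $\mathbb E\,\mathcal E(\Xi,p_0)\le c_j\delta$ before epoch $j$ of Step 2. By (5),

$$\mathbb E\,\mathcal E(\Xi^+,p_0)\le\frac{\mu_0c_{j-1}}2D^2+\frac{c_{j-1}}{2c_j}c_j\delta=c_{j-1}\delta.$$

Hence $\mathbb E\,\mathcal E(\Xi_0,p_0)\le2\delta$. By (6), $\mu_0\|z_0-p_0\|^2\le\delta$. ∎

In the second phase, the potential halves while the optimal value changes little.

**Lemma C.2.** *For $0\le j<J$, we have $\Gamma_{j+1}\le\Gamma_j/2$ and $\mathbb E[H_{j+1}(p_{j+1})-H_j(p_j)]\le\Gamma_j/12$.*

*Proof.* Let $R=\|z_{j+1}-p_j\|$. Inequality (5) and Lemma A.5 give

$$\mathbb E\big[\mathcal E(\Xi_{j+1},p_j)+\mu_jR^2\big]\le\theta_j\Gamma_j.\tag{7}$$

The inequality $H_{j+1}(p_{j+1})\le H_{j+1}(p_j)$ reads

$$H_j(p_{j+1})+\frac{\mu_{j+1}-\mu_j}2\|p_{j+1}-z_{j+1}\|^2\le H_j(p_j)+\frac{\mu_{j+1}-\mu_j}2R^2.$$

Since $H_j(p_{j+1})\ge H_j(p_j)$, it implies $\|p_{j+1}-z_{j+1}\|\le R$. It also implies

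$$H_j(p_{j+1})-H_j(p_j)\le H_{j+1}(p_{j+1})-H_j(p_j)\le\mu_{j+1}R^2/2.$$

By (7), the right side has expectation at most $\Gamma_j/12$. This proves the second claim.

Lemma A.6 gives $\mathcal E(\Xi^{p_{j+1}},p_j)\le\mu_{j+1}R^2$. Therefore $\mathcal E(\Xi_{j+1},p_{j+1})\le2\mathcal E(\Xi_{j+1},p_j)+2\mu_{j+1}R^2$. Using (7) once more,

$$\Gamma_{j+1}\le\mathbb E\big[2\mathcal E(\Xi_{j+1},p_j)+3\mu_{j+1}R^2\big]\le\frac{3\mu_{j+1}}{\mu_j}\theta_j\Gamma_j=\frac{\Gamma_j}2.\qquad∎$$

### C.2 Combining the bounds

*Proof of Theorem 2.3.* By (6) and Lemmas C.1 and C.2,

$$\mathbb E\,H_J(p_J)\le F(x^*)+\frac\delta2+\frac{2\Gamma_0}{12}\le F(x^*)+\delta.$$

The choices of $N$ and $J$ give $\beta/N^2\le m\mu_0\le\mu_J$. By (3),

$$\mathbb E[H_J(\hat x)-H_J(p_J)]\le2\Gamma_J\le3\delta.$$

Since $F\le H_J$, the expected error is at most $4\delta=\epsilon$.

An epoch costs at most $2+16\sqrt{\Lambda^3L/m}\,(\theta\lambda)^{-1/2}$ passes. In Steps 2 and 3, the factor $(\theta\lambda)^{-1/2}$ equals

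$$\frac{2^{3-j}}{\sqrt{\mu_0}}\qquad\text{and}\qquad\frac{6\sqrt2\cdot2^{-(5/4)^j/4}}{\sqrt{\mu_0}},$$

respectively. Both sequences are summable in $j$. Including the two calls to FISTA, the number of passes is $\mathcal O(S+J+\sqrt{\Lambda^3\kappa/m})$. The theorem follows because $m>n/2$ and $S+J=\mathcal O(\log\log n)$. ∎

## D Proof of the lower bound

We take $D=1$ and construct $100$-smooth functions. The general case follows by using $\frac{\beta D^2}{100}f_i(x/D)$.

### D.1 The hard instance

Divide the $T$ queries into rounds of $\lfloor n/2\rfloor$ consecutive queries, with the last round possibly shorter. The number of rounds is $N\le1+3T/n$. For each schedule $s\in[M]$ and round $j\in[N]$, fix a set $S_{s,j}$ of $\lceil n/2\rceil$ components that schedule $s$ does not query in round $j$. Set

$$\mu=\frac1{64M^{1/3}N^2},\qquad\nu=\frac1{16M^{1/2}N^{5/2}},\qquad\zeta=\frac\mu{18\sqrt{MN}}.$$

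Write a point of $\mathbb R^{1+MN}$ as $w=(w_0,y_1,\dots,y_M)$ with $y_s\in\mathbb R^N$, and put $y_{s,0}=0$. Define

$$g_i(w)=-\mu w_0-\nu\sum_{s,j}y_{s,j}+\frac18\sum_{(s,j):\,i\in S_{s,j}}\big(|y_{s,j}-y_{s,j-1}|-\zeta\big)_+^2.$$

We call the $(s,j)$ term of the last sum *link $j$ of chain $s$*. The difference operator has norm at most $2$, so $g_i$ is convex and $1$-smooth. Also $g_i(0)=0$ and $\|\nabla g_i(0)\|\le1$.

Let $U$ be a $d\times(1+MN)$ matrix with orthonormal columns. Define $\sigma(t)$ to be $0$ for $t\le-1$, $(t+1)^2/4$ for $|t|\le1$, and $t$ for $t\ge1$. With $R(x)=\|x\|^2-3$, set

$$f_i(x)=R(x)+\sigma\big(g_i(U^\top x)-R(x)\big).$$

This last step makes distant queries uninformative.

**Lemma D.1.** *Each $f_i$ is convex and $100$-smooth. It equals $g_i(U^\top x)$ when $\|x\|\le1$, and it equals $R(x)$ when $\|x\|\ge4$.*

*Proof.* The map $(a,b)\mapsto b+\sigma(a-b)$ is convex and nondecreasing in both arguments, so $f_i$ is convex. The two identities follow from $-\|x\|\le g_i(U^\top x)\le\|x\|+\|x\|^2/2$.

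The gradient of $f_i$ is a convex combination of the gradients of $g_i(U^\top\cdot)$ and $R$, with weight $\sigma'$ on the first. On the ball of radius $4$, these two gradients differ by at most $13$ in norm. Since $\sigma'$ is $\frac12$-Lipschitz, $\nabla f_i$ is $(2+13^2/2)$-Lipschitz there. Outside the ball it is $2$-Lipschitz, and it is continuous everywhere. ∎

### D.2 The error at reachable points

For $s\in[M]$ and $0\le k\le N$, define the subspace

$$V^s_k=\{w:\ y_{s,j}=\nu w_0/\mu\text{ for all }j>k\},$$

which has codimension $N-k$. It contains the vector of the linear term of $g_i$. It also contains the difference vectors of links $1,\dots,k$ of chain $s$, and those of all links of the other chains.

Let $\bar g=\frac1n\sum_i g_i$, and let $\bar g^*$ be its minimum on the unit ball. By Lemma D.1, $\bar g^*=F(x^*)$.

**Lemma D.2.** *If $\|w\|\le1$ and $\operatorname{dist}(w,V^s_{N-1})\le\zeta/2$ for some $s$, then $\bar g(w)-\bar g^*\ge\mu/4$.*

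*Proof.* Let $\bar g_0$ be $\bar g$ with $\zeta$ replaced by $0$, and let $\bar g_0^*$ be its minimum on the unit ball. Write $\Delta y$ for the vector of successive differences of $y$, and put $\omega=\lceil n/2\rceil/n\ge\frac12$. Then

$$\bar g_0(w)=-\mu w_0+\sum_{s'}B(y_{s'}),\qquad B(y)=\frac\omega8\|\Delta y\|^2-\nu\langle q,\Delta y\rangle,$$

where $q=(N,N-1,\dots,1)$ has norm at most $N^{3/2}$.

The minimizer $y^*$ of $B$ has $\Delta y^*=4\nu q/\omega$. Its entries lie in $[0,8\nu N^2]$, so $M\|y^*\|^2\le64M\nu^2N^5=\frac14$. Thus $(\sqrt3/2,y^*,\dots,y^*)$ lies in the unit ball. For every $w$ and $s$, it follows that

$$\bar g_0(w)-\bar g_0^*\ge\mu\Big(\frac{\sqrt3}2-w_0\Big)+B(y_s)-B(y^*).\tag{8}$$

Suppose first that $w\in V^s_{N-1}$ and $\|w\|\le1$. If $w_0\le\frac12$, the right side of (8) is at least $\mu/3$.

If $w_0>\frac12$, then $y_{s,N}>\nu/(2\mu)$. By Cauchy–Schwarz and $\mu N^2\le1/64$,

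$$\|\Delta y_s\|\ge\frac\nu{2\mu\sqrt N}\ge32\nu N^{3/2}.$$

Consequently,

$$B(y_s)\ge\frac{\|\Delta y_s\|^2}{16}-\nu N^{3/2}\|\Delta y_s\|\ge\frac{\|\Delta y_s\|^2}{32}\ge\frac{\nu^2}{128\mu^2N}=8\mu.$$

Since $B(y^*)\le0$ and $w_0\le1$, the right side of (8) is again at least $\mu/3$.

For the point $w$ in the lemma, apply this bound to its projection onto $V^s_{N-1}$, which is also in the unit ball. On that ball, $\bar g_0$ is $2$-Lipschitz and $0\le\bar g_0-\bar g\le\zeta\sqrt{MN}/2$. Therefore

$$\bar g(w)-\bar g^*\ge\frac\mu3-\zeta-\frac{\zeta\sqrt{MN}}2\ge\frac\mu4.\qquad∎$$

### D.3 A run cannot traverse its own chain

**Lemma D.3.** *Let $d\ge MN+128MN(T+1)/\zeta^2$ and draw $U$ uniformly. Fix the algorithm's coins. With probability at least $1/2$, its output satisfies $\operatorname{dist}(U^\top\hat x,V^s_{N-1})\le\zeta/2$ for some $s$.*

*Proof.* For each $s$, define a simulated run of the algorithm. Queries of norm greater than $4$ are answered using $R$. Other queries in round $j$ are answered using $f_i$, with links $j,\dots,N$ of chain $s$ deleted from $g_i$. Count the output as a point of round $N$.

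In this simulation, the answers through round $j$ depend on $U$ only through its restriction to $V^s_{j-1}$. The same is then true of every point $x$ of round $j$.

Condition on this restriction. For each unit vector $e\perp V^s_{j-1}$, the vector $Ue$ is uniform on the unit sphere of a subspace of dimension at least $d-MN$. Summing over an orthonormal basis of $(V^s_{j-1})^\perp$ shows that, whenever $\|x\|\le4$,

$$\mathbb E\Big[\operatorname{dist}(U^\top x,V^s_{j-1})^2\ \Big|\ U|_{V^s_{j-1}}\Big]\le\frac{16N}{d-MN}.$$

Apply Markov's inequality and a union bound over at most $M(T+1)$ points. With probability at least $1/2$, all these distances are at most $\zeta/2$ in all $M$ simulations.

Assume this event, and let $s$ be the schedule followed by the true run. We show by induction over the queries that the true run equals simulation $s$. Queries of norm greater than $4$ receive the same answer by Lemma D.1.

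Consider any other query $(i,x)$ in round $j$. Link $j$ of chain $s$ is absent from $g_i$, because $i\notin S_{s,j}$. For $k>j$, the difference $y_{s,k}-y_{s,k-1}$ vanishes on $V^s_{j-1}$. Its absolute value at $U^\top x$ is therefore at most $\sqrt2\,\zeta/2<\zeta$, so link $k$ contributes nothing to the value or the gradient.

The two answers agree, which completes the induction. The two runs therefore have the same output, and it satisfies the stated bound. ∎

### D.4 Combining the bounds

*Proof of Theorem 2.2.* Since $N\le T$, the dimension required in Lemma D.3 is bounded by a polynomial in $M$ and $T$.

By Lemmas D.1–D.3, for every choice of coins, the error is at least $\mu/4$ with probability at least $1/2$ over $U$. The error is always nonnegative. Averaging over the coins, some fixed $U$ gives expected error at least

$$\frac\mu8=\frac1{512\,M^{1/3}N^2}.$$

Rescale by $\beta D^2/100$ and use $N\le1+3T/n$. The last statement of the theorem is the case $M=2^r$. ∎
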